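# The Prices of the Basic Auction/Sequential Shortest Path Algorithm Are PSPACE-Complete to Predict, With or Without ε-Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The auction/sequential shortest path algorithm for minimum cost flow passes node prices from one shortest path construction to the next. We ask whether these prices can be obtained faster than by running the auction. We consider the basic form of the algorithm, started from zero prices, which extends its path only along arcs where ε-complementary slackness is tight. We show that a single path construction in an acyclic network can evaluate a quantified Boolean formula, whatever the value of ε. As a result, once the first starting node is prescribed, comparing two of the final prices is PSPACE-complete for every efficiently computable ε-scaling schedule. We also give networks on which the algorithm takes exponentially many iterations under every schedule, so the polynomial bound originally stated for it does not hold. Finally, for the unscaled algorithm with ties resolved in favor of a stored arc, it is PSPACE-complete to tell which optimal flow is returned. The results do not apply to variants that relax the extension test.

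## 1. INTRODUCTION

We are given a directed graph with $N$ nodes and $A$ arcs, and integer costs $a_{ij}$, flow bounds $b_{ij},c_{ij}$, and supplies $s_i$. The minimum cost flow problem is

$$\text{minimize}\quad\sum_{(i,j)}a_{ij}x_{ij}\tag{LNF}$$

subject to $b_{ij}\le x_{ij}\le c_{ij}$ for all arcs and $g_i=0$ for all nodes, where

$$g_i=s_i+\sum_jx_{ji}-\sum_jx_{ij}$$

is the *surplus* of $i$. We write $C$ for the difference between the largest and the smallest cost.

Bertsekas [Ber95] proposed to solve (LNF) by augmenting along shortest paths for ε-perturbed arc lengths, each path being found by the auction algorithm of [Ber91]. The attraction of the method is that every search inherits the node prices left by its predecessors. Its known weakness is the *price war*, a long run of small price rises, which [Ber95] attributes to cycles of small length. The remedy offered there is ε-scaling, for which a bound of $O(N^2A\log(NC))$ is stated without proof.

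In this paper we ask what the inherited prices contain. A Dijkstra-based method leaves prices that are a simple function of shortest distances. An auction may overshoot at nodes off the final path, and one might hope that this too has a simple description, so that a good implementation could jump to the end of a price war. We show that there is a second kind of price war, which needs no cycle, is unaffected by ε, and can carry out any polynomial-space computation. For the basic algorithm of [Ber95, Section 2], started from zero prices, we prove the following.

(a) There are acyclic networks with $N=3n+4$ and $C=2^{n+1}$ on which the first augmentation takes at least $2^n$ iterations, for every ε and every way of breaking ties (Proposition 2). Thus the stated bound is false for this form of the algorithm.

(b) From a quantified Boolean formula one can build an acyclic network with two units of supply, in which the truth value determines the order of two final prices. The same network works for all scaling schedules and all ways of breaking ties, provided a designated source is processed first (Proposition 4). Unless P = PSPACE, no polynomial algorithm can reproduce the output of the method.

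(c) If there is no scaling, and each node keeps its stored best arc in case of a tie, then it is PSPACE-complete to predict the optimal flow returned (Proposition 5).

The closest earlier results concern other algorithms. Zadeh [Zad73] showed that the classical sequential shortest path method may need exponentially many augmentations. Disser and Skutella [DiS19] showed that it is NP-hard to decide whether that method, or the network simplex method, ever uses a given arc. For general linear programs, PSPACE-completeness was obtained by Adler, Papadimitriou, and Rubinstein [APR14] for a specially designed pivot rule, and by Fearnley and Savani [FeS15] for Dantzig's rule. All of these constructions use exponentially many changes of the primal solution. Ours reaches PSPACE-completeness before the first change of flow, while the algorithm looks for one shortest path in an acyclic graph. It therefore applies also to the algorithm of [Ber91], whose nonpolynomial behavior motivated the graph reduction methods of [BPS95]. Later versions of the flow algorithm, such as [BPT98], relax the extension test. Our results explain why some such change is needed.

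We borrow three ideas. Enumerating assignments with a doubling gadget is in the spirit of [Zad73] and [DiS19]. Encoding a value by the arrival time of a pulse is known as race logic [MSS14]. Our basic element is the counter with dead time of renewal theory [Fel71].

Section 2 shows that the algorithm simulates circuits of such counters, and proves (a). Section 3 builds a circuit that evaluates a formula. Section 4 proves (b) and (c), and Section 5 discusses variations of the algorithm.

## 2. THE ALGORITHM AND ITS PRICE WARS

Fix $\varepsilon>0$ and a flow vector $x$. A *residual arc* from $i$ to $j$ is either an arc $(i,j)$ with $x_{ij}<c_{ij}$, which has length $a_{ij}+\varepsilon$, or an arc $(j,i)$ with $x_{ji}>b_{ji}$, which has length $-a_{ji}+\varepsilon$. Given prices $p$, let $m_i$ be the minimum of (length $+\,p_j$) over the residual arcs from $i$. The ε-complementary slackness condition (ε-CS) says that $p_i\le m_i$ for all $i$. A residual arc from $i$ to $j$ is *tight* if $p_i$ equals its length plus $p_j$.

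The algorithm keeps a path $P$, which starts as a single node of positive surplus, called the *root*.

**Typical Iteration.** Let $i$ be the last node of $P$.

*Contraction:* If $p_i<m_i$, set $p_i=m_i$, and remove $i$ from $P$ unless it is the root.

*Extension:* Otherwise, append to $P$ a tight arc leaving $i$. If its end node has negative surplus, augment the flow along $P$, and restart $P$ at a node of positive surplus if one remains.

A *schedule* is any finite sequence $\varepsilon_1,\dots,\varepsilon_K$ of positive rationals. Phase $k$ runs the algorithm with $\varepsilon=\varepsilon_k$ until all surpluses vanish. The first phase starts with $p=0$, and each later phase starts with the prices left by the preceding one. At the start of a phase the flows are set as in [Ber95, Eq. (9)]:

$$x_{ij}=c_{ij}\ \text{ if }p_i\ge a_{ij}+p_j,\qquad x_{ij}=b_{ij}\ \text{ otherwise}.\tag{1}$$

We use the following facts from [Ber95, Propositions 2 and 3]. Throughout a phase, ε-CS holds and all arcs of $P$ are tight. If the problem is feasible, the phase terminates with a feasible flow, which is optimal when $\varepsilon<1/N$.

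We call a problem *elementary* if it is feasible, its graph is acyclic, all costs are positive, all flow ranges are $[0,1]$, and the number of arcs leaving each node $i$ exceeds $s_i$. The last condition ensures that every node of nonnegative surplus has a residual arc, so prices stay finite. In an elementary problem the first phase starts with $x=0$.

### Delay Circuits

Let $S$ be a nonempty finite set of integers, called *events*, and let $d\ge0$ be an integer. Put $e_1=\min S$, and let $e_{k+1}$ be the least element of $S$ greater than $e_k+d$, as long as there is one. Define

$$F_d(S)=\{e_1+d,\ e_2+d,\ \dots\}.$$

We say that the events $e_k$ are *accepted* and the others are *lost*. The interval $(e_k,e_k+d]$ is the *dead time* of $e_k$. Note that $F_0(S)=S$.

A *circuit* is an acyclic graph in which every node $i$ carries a set of events $E_i$. The nodes without outgoing arcs are *seeds*. We use at most two seeds, $z$ and $w$, with

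$$E_z=\{0\},\qquad E_w=\{\omega\},$$

where $\omega$ is a positive integer. Every other node $i$ has an integer *delay* $d_i\ge0$. Its out-neighbors are called its *inputs*, and

$$E_i=F_{d_i}\Big(\bigcup_{j\text{ input of }i}E_j\Big).$$

A circuit is *clean* if $E_i\cap E_j=\emptyset$ whenever $d_i>0$ and $j$ is an input of $i$. In other words, no positive dead time ends exactly at an input event.

A circuit is *normal* if the following two conditions hold.

1. Its nodes lie in layers $0,\dots,H$, and every arc goes from one layer to the next. Layer 0 is a single node $s$, and layer $H$ is $\{z,w\}$.
2. Every node can be reached from $s$ by a path whose nodes, except possibly the last, have zero delay.

Given a normal circuit, let $W$ be the sum of its delays and let $\Omega=W+\omega+1$. All events are smaller than $\Omega$. The *network of the circuit* has two additional nodes $z'$ and $t$, supply 1 at $s$, and supply $-1$ at $t$. Each circuit arc $(i,j)$ has cost $1+d_i$, and there are three additional arcs, with costs

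$$a_{zz'}=1+W,\qquad a_{z't}=1+\Omega,\qquad a_{wt}=1+W+\omega.$$

All flow ranges are $[0,1]$. The network does not depend on ε. For a circuit node $i$ in layer $\ell_i$, we measure the price by

$$T_i=p_i-(H+1-\ell_i)(1+\varepsilon)-W.$$

The next proposition shows that $T_s$ acts as a clock, and $T_i$ as the time of the next event of $i$.

**Proposition 1:** Apply the algorithm to the network of a clean normal circuit, with zero initial prices, any $\varepsilon>0$, and any way of breaking ties. Up to the first augmentation, the following hold.

(a) Every circuit node $i$ satisfies $T_i\ge T_s$, with equality whenever $i$ is on $P$.

(b) The augmenting path ends with the arc $(w,t)$, and at that moment $T_s=\omega$.

(c) When $T_s$ first becomes nonnegative, $T_i=\min E_i$ for all circuit nodes $i$. From then on, each contraction of $i$ moves $T_i$ to the next element of $E_i$, or to a value at least $\Omega$ if there is no next element.

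**Proof:** Before the first augmentation the residual arcs are the original arcs. For a circuit node $i$ that is not a seed, ε-CS reads

$$T_i\le d_i+\min_{j\text{ input of }i}T_j.\tag{2}$$

A contraction of $i$ can occur only when (2) is strict, and it turns (2) into an equality.

Applying (2) along a zero-delay path from $s$ gives $T_s\le T_i$. If $i$ is on $P$, tightness shows that $T_s$ equals $T_i$ plus a sum of delays, so $T_s=T_i$. This proves (a).

Consider the seeds. The first time that $w$ is the last node of $P$, it is contracted, giving $T_w=\omega$. The second time, $P$ is extended to $t$. Hence $T_s\le T_w\le\omega$ throughout. The first time that $z$ is the last node, it is contracted, giving $T_z=0$. The second time, $P$ is extended to $z'$, and then $z'$ and $z$ are contracted, giving $T_z=1+\Omega+\varepsilon$. By (a), $z$ never returns to $P$. This proves (b).

To prove (c), let $\Delta_i\le W$ be the largest sum of delays on a path from $i$ to a seed. Call $i$ *early* if $T_i<\Delta_i-W$. Initially all nodes are early. We claim that each contraction performed while $T_s<0$ leaves its node $i$ either early or with $T_i=\min E_i$.

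For a seed this was shown above, since a second contraction requires $T_s\ge0$. Suppose that $i$ is not a seed. If it has an early input $j$, then after the contraction

$$T_i\le d_i+T_j<d_i+\Delta_j-W\le\Delta_i-W.$$

If it has none, then by induction $T_i=d_i+\min_j\min E_j=\min E_i$. This proves the claim. Early nodes have $T_i<0$, so by (a) none remains when $T_s$ first becomes nonnegative. The first assertion of (c) follows.

We prove the second assertion by induction on the iterations. The seeds have been dealt with. Suppose that another node $i$ is contracted when $T_s=T_i=\tau$. Since $\tau\le\omega<\Omega$, we have $\tau\in E_i$.

Every input $j$ of $i$ has $T_j>\tau$. If $d_i=0$, this is because (2) is strict. If $d_i>0$, it is because $T_j\ge\tau$ by (a), while $\tau\notin E_j$ by cleanness. Moreover, each event that $T_j$ has left behind was equal to $T_s$ at an earlier iteration, so it is at most $\tau$. Thus $T_j$ is the least element of $E_j$ greater than $\tau$, and $T_j\ge\Omega$ if there is no such element.

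The contraction therefore sets $T_i$ to $d_i$ plus the least input event greater than $\tau$. By the definition of $F_{d_i}$, this is the successor of $\tau$ in $E_i$. If there is no such input event, the new value is at least $\Omega$. **Q.E.D.**

### An Exponential Price War

We will use repeatedly the following observation. If consecutive elements of $S$ differ by more than $d>0$, then

$$F_d(S)=S+d,\qquad F_d(S)\cap S=\emptyset.\tag{3}$$

**Proposition 2:** For every $n\ge1$ there is an elementary problem with one unit of supply, $N=3n+4$, $A=4n+4$, and $C=2^{n+1}$, on which the algorithm, started from zero prices, performs at least $2^n=C/2$ contractions before its first augmentation. This holds for every schedule and every way of breaking ties.

**Proof:** Let $u_0=z$, $u_n=s$, and $\omega=2^n$. For $k=1,\dots,n$, the node $u_k$ has zero delay and inputs $v_k,v_k'$. Both $v_k$ and $v_k'$ have the input $u_{k-1}$, and their delays are $0$ and $2^{n-k}$, respectively. The node $v_1$ has $w$ as an additional input.

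This circuit is normal. By induction and (3), it is clean, and $E_{u_k}$ is a set of multiples of $2^{n-k}$ that includes all those in $[0,2^n)$. So $E_s$ contains $0,1,\dots,2^n-1$. By Proposition 1, $T_s$ takes each of these values before reaching $\omega$.

Finally, $W=2^n-1$ and $\Omega=2^{n+1}$, so the costs range from $1$ to $2^{n+1}+1$. **Q.E.D.**

On these problems $N^2A\log(NC)=O(n^4)$. The usual analysis of ε-scaling [BeE88], [GoT90] bounds the total rise of a price in a phase by $O(N\varepsilon)$, and uses a lower bound of order ε on each rise. It is the second step that fails here. Even when ε is of the order of $C$, the price of $s$ rises by 1 at a time.

## 3. EVALUATING A QUANTIFIED FORMULA

We consider formulas

$$\Phi=\forall\xi_n\,\exists\xi_{n-1}\cdots\forall\xi_2\,\exists\xi_1\ \psi(\xi_1,\dots,\xi_n),\tag{4}$$

where $n$ is even and $\psi$ is a disjunction of consistent conjunctions of literals, called *terms*. Deciding the truth of $\Phi$ is PSPACE-complete. This follows from the completeness of quantified formulas in conjunctive normal form [StM73], by negation and the insertion of dummy variables.

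The circuits of this section have the single seed $z$ and need not be normal.

### Cubes and Signals

A *cube* is a set of the form

$$\Big\{c+\sum_{i=1}^k\xi_ir_i\ \Big|\ \xi\in\{0,1\}^k\Big\},$$

where $c\ge0$ is an integer and $r_1>\dots>r_k\ge1$ are powers of two. A clean circuit with $O(k+1)$ nodes produces it. We start with $S=F_c(\{0\})$, and replace $S$ by $S\cup F_{r_i}(S)$ for $i=1,\dots,k$. Before step $i\ge2$, the differences of elements of $S$ are multiples of $r_{i-1}$, so (3) applies.

Let $L\ge16$ and $M\ge 1$ be powers of two. A *signal* with period $L$, offset $\theta$, and bits $\beta_1,\dots,\beta_M\in\{0,1\}$ is a set

$$\{\eta\}\cup\{\theta+kL-2\beta_k\mid k=1,\dots,M\},\qquad0\le\theta-\eta\le L/8.$$

Thus a bit is 1 when its event comes early. We call $\eta$ the *header* and $\theta-\eta$ the *lag*. We describe two operations on signals. Both use clean nodes, whose delays depend on $L,M,\theta$ but not on the bits.

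### Disjunction of Adjacent Bits

Let $S$ be a signal with $M\ge2$. By (3), two successive nodes of delay $L/2$ produce $S+L$. We then form

$$F_{3L/2}\big(S\cup(S+L)\big).$$

The input events lie in the intervals

$$I_k=[\theta+kL-L/8,\ \theta+kL],\qquad k=0,\dots,M+1,$$

and each interval contains at least one of them. The dead time of an event of $I_k$ ends strictly between $I_{k+1}$ and $I_{k+2}$. Hence the node is clean, and it accepts exactly the first event in each of $I_0,I_2,\dots,I_M$. These are $\eta$ and the events

$$\theta+2kL-2(\beta_{2k-1}\vee\beta_{2k}),\qquad k=1,\dots,M/2.$$

The output is a signal with period $2L$, offset $\theta+3L/2$, and bits $\beta_{2k-1}\vee\beta_{2k}$. The lag is unchanged, so it is at most $1/16$ of the new period.

### Negation

Let $S$ be a signal with period $L\ge32$ and lag at most $L/16$. We generate two cubes, the *guards* $\theta+kL-L/4-1$ and the *probes* $\theta+kL+2$, where $k=1,\dots,M$. We apply $F_{L/4}$ to the union of $S$, the guards, and the probes.

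The header is accepted, and its dead time ends strictly before the first guard. Suppose that the $k$th guard is accepted. Its dead time ends at $\theta+kL-1$, and there are two cases.

- If $\beta_k=1$, the event $\theta+kL-2$ is lost and the $k$th probe is accepted.
- If $\beta_k=0$, the event $\theta+kL$ is accepted and the $k$th probe is lost.

In both cases the resulting dead time ends strictly after the probe and strictly before the next guard. So the node is clean, and it accepts the header, all the guards, and the events $\theta+kL+2\beta_k$.

We remove the guards by applying $F_{7L/8}$ to the output. Disregard the common shift by $L/4$, and give the header the index $k=0$. The nonguard event of index $k$ lies in $[\theta+kL-L/16,\ \theta+kL+2]$, so its dead time ends in

$$[\theta+kL+13L/16,\ \ \theta+kL+7L/8+2].$$

This is strictly after the next guard, which is at $\theta+kL+3L/4-1$. Since $L\ge32$, it is also strictly before $\theta+(k+1)L$. Hence this node too is clean, and it loses exactly the guards.

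Because $2\beta_k=2-2(1-\beta_k)$, the output is a signal with period $L$, offset $\theta+9L/8+2$, and bits $1-\beta_k$. Its lag is at most $L/16+2\le L/8$.

Combining the two operations, we obtain the following.

**Proposition 3:** Given a formula (4), one can construct in polynomial time an integer $r$ and a clean circuit with the single seed $z$ and two nodes $o,o'$ such that

$$E_{o'}=\{r\},\qquad E_o=\begin{cases}\{\eta,\ r-1\}&\text{if }\Phi\text{ is true},\\ \{\eta,\ r+1\}&\text{if }\Phi\text{ is false},\end{cases}$$

where $0\le\eta<r-2$.

**Proof:** Associate with $\xi\in\{0,1\}^n$ the index $k=1+\sum_i\xi_i2^{i-1}$, and let $\beta_k=\psi(\xi)$. The set $\{16k-2\mid\beta_k=1\}$ is a union of cubes, one for each term of $\psi$. Apply $F_3$ to the union of this set, $\{0\}$, and the cube $\{16k\mid k=1,\dots,2^n\}$. The node is clean, because its input events are even and its output events are odd. Its output is a signal with period 16, offset 3, lag 0, and bits $\beta_k$.

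Now apply $n$ times a disjunction followed by a negation. In round $i$, the bits that are paired correspond to assignments that differ only in $\xi_i$. The round therefore applies the operator $\neg\exists\xi_i$. Two consecutive rounds apply

$$\neg\exists\xi_{i+1}\neg\exists\xi_i=\forall\xi_{i+1}\exists\xi_i.$$

At the end we have a node $o$ that carries a signal $\{\eta,\ \theta+L-2\beta\}$, whose only bit $\beta$ is the truth value of $\Phi$. Put $r=\theta+L-1$, and let $o'$ have input $z$ and delay $r$. We have $\eta\le\theta<r-2$.

If $\psi$ has $m$ terms, the circuit has $O(n(n+m))$ nodes. All delays and offsets are $O(2^n)$, and they are computed without knowledge of the bits. **Q.E.D.**

## 4. COMPLEXITY OF THE OUTPUT

We first make the circuit of Proposition 3 normal. Place $z$ in a last layer $H$, and give each other node its own layer among $4,\dots,H-1$, in topological order. Insert zero-delay copies of nodes so that all arcs join consecutive layers, and so that copies of $o$ and $o'$ appear in layer 3. From now on $o$ and $o'$ denote these copies.

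For $h=H-1,\dots,1$ in turn, add to layer $h$ a zero-delay node $\sigma_h$ whose inputs are all the nodes present in layer $h+1$. Then add the seed $w=w_H$ and the following zero-delay nodes.

| Node | Layer | Inputs |
|---|---|---|
| $w_h$, $3\le h<H$ | $h$ | $w_{h+1}$ |
| $u$ | 2 | $o,\ w_3$ |
| $u'$ | 2 | $o',\ w_3$ |
| $q$ | 1 | $u,\ u'$ |
| $s$ | 0 | $\sigma_1,\ q$ |

The resulting circuit is normal. The original nodes keep their event sets, and all new nodes have zero delay, so the circuit is clean for every $\omega$. Its network, which we denote by $G(\Phi,\omega)$, is elementary and can be constructed in polynomial time.

### The Final Prices

**Proposition 4:** Given a formula (4), one can construct in polynomial time an elementary problem with two units of supply, a source $s$, and nodes $y,y'$ with the following property. For every schedule and every way of breaking ties, if the initial prices are zero and the first root is $s$, the final prices satisfy

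$$p_y-p_{y'}=\begin{cases}-1&\text{if }\Phi\text{ is true},\\ +1&\text{if }\Phi\text{ is false}.\end{cases}$$

Consequently, fix any polynomial-time rule for computing the schedule, and any deterministic polynomial-space rule for breaking ties that takes the lowest-numbered source as first root. Then deciding whether the final prices of two given nodes of an elementary problem satisfy $p_y<p_{y'}$ is PSPACE-complete.

**Proof:** Take $G(\Phi,r-2)$. Add a node $s'$ with supply 1, a node $t'$ with supply $-1$, and nodes $y,y'$ with supply 0. Add the arcs

$$(s',y),\quad(s',y'),\quad(y,o),\quad(y',o')$$

with cost 1, and the arc $(s',t')$ with cost 2, all with flow range $[0,1]$. The problem is elementary. We number $s$ before $s'$.

*The first augmentation.* No new node can be reached from $s$, so Proposition 1 applies. At the augmentation, $T_s=r-2$. By parts (a) and (c) of that proposition, $T_o$ has passed $\eta$, while neither $T_o$ nor $T_{o'}$ has passed an event greater than $r-2$. Thus $T_{o'}=r$ and $T_o=r\mp1$, the upper sign corresponding to a true formula. Both nodes are in layer 3, so

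$$p_o-p_{o'}=\mp1.\tag{5}$$

Both prices are positive, since $T_o$ and $T_{o'}$ are.

*The second augmentation.* The root is now $s'$, and its price rises to $1+\varepsilon_1$. The path is extended to $y$ and to $y'$, in some order, and each of them is contracted at once. This gives

$$p_y=1+\varepsilon_1+p_o,\qquad p_{y'}=1+\varepsilon_1+p_{o'}.\tag{6}$$

Then $p_{s'}$ rises to $2+\varepsilon_1$, a unit of flow is sent on $(s',t')$, and the first phase ends. By (5) and (6), $p_y-p_{y'}=\mp1$.

*The later phases.* We show that the prices of $s',t',y,y'$ never change again. As long as they are unchanged, we have

$$p_{s'}\ge2+p_{t'},\qquad p_{s'}<1+p_y,\qquad p_{s'}<1+p_{y'}.$$

So at the start of a phase, (1) sets $x_{s't'}=1$ and $x_{s'y}=x_{s'y'}=0$. The nodes $s'$ and $t'$ then have zero surplus, and no residual arc enters $\{s',t'\}$ from outside. They do not appear on $P$ during the phase, and these three flows stay fixed.

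It follows that $g_y=-x_{yo}\le0$, so $y$ is never a root. It can join $P$ only through the residual arc from $o$ to $y$, which exists only when $x_{yo}=1$. In that case $g_y<0$, and an augmentation takes place immediately. Hence $y$ is never contracted. The same holds for $y'$. This proves the first assertion, and with it PSPACE-hardness.

*Membership in PSPACE.* It is enough to show that the prices have polynomial length, since the algorithm can then be run in polynomial space. All prices are nonnegative multiples of $1/D$, where $D$ is the product of the denominators of the $\varepsilon_k$.

Consider a phase with parameter ε and largest initial price $\pi$. Put $\lambda=\varepsilon+\max a_{ij}$. A node of negative surplus has not been contracted in this phase, so its price is at most $\pi$. By feasibility, there is a residual path from the root to such a node. By ε-CS the price of the root is at most $\pi+N\lambda$, and by tightness every price on $P$ is at most $\pi+2N\lambda$.

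A node whose price exceeds $\pi+2N\lambda$ is therefore not contracted again in this phase. Each contraction raises the largest price by at most $\lambda$. So no price exceeds $\pi+3N\lambda$, and the required bound follows by induction on the phases. **Q.E.D.**

Up to its first augmentation, the method is the shortest path algorithm of [Ber91] with arc lengths $a_{ij}+\varepsilon$. Taking $\varepsilon=1$ in (5) shows that comparing two of the final prices of that algorithm is PSPACE-hard as well. This holds with zero initial prices, on acyclic graphs with positive integer lengths, and for every way of breaking ties.

### The Final Flow

To save work, [Ber95, Section 3] has each node store an arc that attains the minimum $m_i$. We consider the following version of this device, which we call the *stored arc rule*. Whenever $i$ is the last node of $P$, it keeps its stored arc if that arc still attains $m_i$, and otherwise stores the lowest-numbered arc that does. Extensions use the stored arc.

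**Proposition 5:** Consider the unscaled algorithm, with $\varepsilon=1/(N+1)$, zero initial prices, and the stored arc rule. For elementary problems with one unit of supply, it is PSPACE-complete to decide whether the optimal flow returned uses a given arc.

**Proof:** Membership in PSPACE follows as in Proposition 4. For hardness, take $G(\Phi,\omega)$ with $\omega=r+2$. Write $e=r\mp1$ for the last event of $o$. Then

$$E_u=\{\eta,e,\omega\},\qquad E_{u'}=\{r,\omega\},\qquad E_q=\{\eta,e,r,\omega\}.$$

Let $\bar u=u$ if $e>r$, and let $\bar u=u'$ otherwise.

By Proposition 1, $q$ is contracted when $T_s=T_q=\min\{e,r\}$. As shown in the proof of that proposition, each input of $q$ has by then advanced to its next event. So $T_{\bar u}=\max\{e,r\}<\omega$, while the other input has the value $\omega$. The minimizing arc is unique, and $q$ stores $(q,\bar u)$.

From then on the other input has value at least $\omega$, since prices never fall. On the other hand $T_{\bar u}\le T_w=\omega$, by (2). Thus $(q,\bar u)$ continues to attain $m_q$ and is never replaced.

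The only augmenting path passes through $w$, and every path from $s$ to $w$ passes through $q$. Hence the flow returned uses $(q,u')$ if and only if $e<r$, that is, if and only if $\Phi$ is true. **Q.E.D.**

## 5. VARIATIONS

### Devices That Do Not Help

Three of the devices in [Ber95, Section 3] are storing a best arc, storing a second best arc, and reusing path fragments. They affect the cost of an iteration and the way ties are broken, but they do not change the contraction rule. Propositions 2 and 4 therefore apply to them. The schedule may also be chosen at random, since the networks do not depend on it. More generally, Proposition 4 applies to any implementation that returns the same prices as the basic algorithm, whether or not it performs the iterations one by one.

### Relaxing the Extension Test

Our circuits rely on price rises much smaller than ε. These disappear if the costs and prices are rounded to multiples of ε in each phase. They also disappear if an arc may be used for an extension when it is within $\varepsilon/2$ of being tight, as in [BPT98], or within ε, as in the optimistic extensions of [Ber95]. Our results make no claim about these variants, nor about early augmentations. In particular, they do not conflict with the experiments of [Ber95], whose codes use optimistic extensions. They do show that a polynomial bound requires a change in the iteration itself, and cannot be obtained from ε-scaling alone.

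### The Flow of the Scaled Algorithm

Proposition 4 concerns the prices returned under any schedule, whereas Proposition 5 concerns the flow returned without scaling and under one rule for ties. We have not determined the complexity of predicting the flow returned after several phases. The difficulty is that (1) discards the flow at the start of each phase, so the truth value would have to be carried by prices through all the phases and read in the last one.

## REFERENCES

[APR14] Adler, I., Papadimitriou, C., and Rubinstein, A., "On Simplex Pivoting Rules and Complexity Theory," Proc. of IPCO, 2014.

[BeE88] Bertsekas, D. P., and Eckstein, J., "Dual Coordinate Step Methods for Linear Network Flow Problems," Math. Programming, Vol. 42, 1988, pp. 203-243.

[Ber91] Bertsekas, D. P., "An Auction Algorithm for Shortest Paths," SIAM J. on Optimization, Vol. 1, 1991, pp. 425-447.

[Ber95] Bertsekas, D. P., "An Auction/Sequential Shortest Path Algorithm for the Minimum Cost Network Flow Problem," LIDS Report, M.I.T., revised 1995.

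[BPS95] Bertsekas, D. P., Pallottino, S., and Scutellà, M. G., "Polynomial Auction Algorithms for Shortest Paths," Computational Optimization and Applications, Vol. 4, 1995, pp. 99-125.

[BPT98] Bertsekas, D. P., Polymenakos, L. C., and Tseng, P., "ε-Relaxation and Auction Methods for Separable Convex Cost Network Flow Problems," in Network Optimization, Springer-Verlag, 1998, pp. 103-126.

[DiS19] Disser, Y., and Skutella, M., "The Simplex Algorithm Is NP-Mighty," ACM Transactions on Algorithms, Vol. 15, 2019; arXiv:1311.5935.

[Fel71] Feller, W., An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed., Wiley, 1971.

[FeS15] Fearnley, J., and Savani, R., "The Complexity of the Simplex Method," Proc. of STOC, 2015; arXiv:1404.0605.

[GoT90] Goldberg, A. V., and Tarjan, R. E., "Finding Minimum-Cost Circulations by Successive Approximation," Math. of Operations Research, Vol. 15, 1990, pp. 430-466.

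[MSS14] Madhavan, A., Sherwood, T., and Strukov, D., "Race Logic: A Hardware Acceleration for Dynamic Programming Algorithms," Proc. of ISCA, 2014.

[StM73] Stockmeyer, L. J., and Meyer, A. R., "Word Problems Requiring Exponential Time," Proc. of STOC, 1973, pp. 1-9.

[Zad73] Zadeh, N., "A Bad Network Problem for the Simplex Method and Other Minimum Cost Flow Algorithms," Math. Programming, Vol. 5, 1973, pp. 255-266.
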